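# Distributed Estimation with Concave Log-Likelihoods: A Short Proof of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the limit theorems of Rahnama Rad and Tahbaz-Salehi for agents who average log-beliefs over a strongly connected network. The log-likelihoods are smooth and concave, with locally dominated Hessians, and the true parameter is an interior point that the agents can identify jointly. The log-priors may be flat, or any functions that are finite and continuous at the truth and bounded above by a function of linear growth. Consistency and asymptotic normality both follow from one Taylor expansion on a shrinking ball and the limit theorems for i.i.d. sums. The limiting covariance agrees with the original formula exactly when the information matrix equality holds. The original proof uses this equality without listing it as a hypothesis, and we show by example that it does not follow from the listed ones. Under the equality, we also recover the efficiency bound and determine when it is attained.**

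## I. Introduction

A group of sensors or individuals may jointly hold enough information to determine a parameter that none of them can determine alone. Rahnama Rad and Tahbaz-Salehi [1] proposed a simple rule for this situation. Every agent repeatedly averages the log-beliefs of its neighbors, adds its newest log-likelihood, and reports the mode. For smooth concave log-likelihoods and a strongly connected network, they concluded that the modes are consistent and asymptotically normal, and they compared them with the centralized maximum likelihood estimator.

Our aim is to obtain these conclusions by a simpler argument. The total distance between the weights that an agent places on past signals and the stationary weights of the network stays bounded. The gradient and Hessian of its log-belief are therefore i.i.d. sums up to negligible errors. We expand the log-belief on a ball of radius $t^{-1/4}$ and make two comparisons. Comparing with the center traps the mode in the ball, which gives consistency. Comparing with the peak of the approximating quadratic gives normality. Apart from calculus and basic facts about integrals and convergence, we use only the i.i.d. law of large numbers, the i.i.d. central limit theorem, and the geometric convergence of finite Markov chains.

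The argument also settles three points on which [1] is brief. First, the priors are discarded there, whereas we treat both the prior-free criterion and the actual mode, under a mild condition on the priors. Second, we prove that identifiability makes the total information nonsingular, which is asserted there and depends on concavity. Third, the covariance formula of [1] relies on the information matrix equality. We find the limit law without that equality, and show that the formula is correct if and only if the equality holds. Since the equality can fail under the assumptions listed in [1], this proves the normality theorem of [1] in every case of our model in which its formula is true.

The proof in [1] passes through five lemmas, a consistency theorem for concave criteria [2], a uniform convergence theorem [3], and the Lindeberg–Feller theorem. The shortest alternative known to us, and the closest work to ours, is the method of Hjort and Pollard [4]; see Brunel [5] for a recent development. That method combines a lemma upgrading pointwise to uniform convergence of convex functions with a lemma on nearness of minimizers. For unequal weights it also calls for a Lindeberg condition, and it takes nonsingular curvature as a hypothesis. We borrow from [4] the use of concavity along rays, the comparison with a quadratic, and the growth condition on priors. In contrast to [4], we exploit the smoothness assumed in [1], and so need neither the uniformity lemma nor a limit theorem for triangular arrays.

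Expanding a likelihood on a small ball goes back at least to Cramér [6]; see also Duchi [7] for convex losses. Summability of the weight errors is a standard tool in distributed learning, used for instance by Nedić, Olshevsky, and Uribe [8]. Wu and Uribe [9] use it in proving Bernstein–von Mises theorems for beliefs on undirected networks. Our contribution is to assemble these devices into a short and complete proof for the model of [1].

Section II fixes the model. Sections III and IV prove consistency and normality, Section V treats efficiency, and Section VI closes the paper. The Appendix proves our two lemmas and gives the example.

## II. The Model

### A. Agents and Observations

There are $n$ agents and a convex set $\Theta\subseteq\mathbb R^d$. The true parameter $\theta^*$ is an interior point of $\Theta$.[^1] In period $t$, agent $j$ receives a signal $s^j_t$ with density $\ell_j(\cdot|\theta^*)$. Signals are independent across agents and periods. Write $\psi^j_\theta=\log\ell_j(\cdot|\theta)$, and let $\nabla$ denote differentiation in $\theta$. The regularity conditions of [1] are as follows.

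- (A1) For every signal $s$, $\ell_j(s|\theta)$ is $C^2$ in $\theta$.
- (A2) For every signal $s$, $\psi^j_\theta(s)$ is a real-valued concave function of $\theta$.
- (A3) For every $\theta$, $\ell_j(s|\theta)$ is measurable in $s$.
- (A4) $\mathbb E[\psi^j_\theta(s^j_1)^2]<\infty$.
- (A5) $\mathbb E\sup_{\theta\in\mathcal B}\|\nabla^2\psi^j_\theta(s^j_1)\|<\infty$ for a neighborhood $\mathcal B$ of $\theta^*$.

Conditions (A1)–(A3) and (A5) are in force throughout. We never use (A4). Since the log-likelihoods are finite, the densities of agent $j$ share a support, and

$$\mathbb E\exp\big(\psi^j_\theta(s^j_1)-\psi^j_{\theta^*}(s^j_1)\big)=1. \tag{1}$$

This identity is also used in [1, proof of Lemma 3].

Let $\bar\Theta_j$ be the set of $\theta$ for which $\ell_j(s^j_1|\theta)=\ell_j(s^j_1|\theta^*)$ almost surely. Each of these sets may be large.

*Assumption (GI):* $\bigcap_j\bar\Theta_j=\{\theta^*\}$.

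Define the score, Fisher information, and expected curvature of agent $j$ by

$$g^j_t=\nabla\psi^j_{\theta^*}(s^j_t),\qquad \mathcal I_j=\mathbb E[g^j_1(g^j_1)'],\qquad H_j=-\mathbb E[\nabla^2\psi^j_{\theta^*}(s^j_1)].$$

The *information matrix equality* is the statement that $H_j=\mathcal I_j$ for all $j$. It holds whenever $\int\ell_j(s|\theta)\,ds$ may be differentiated twice under the integral sign. We do not assume it unless we say so.

### B. Network Structure

Communication is described by a row-stochastic matrix $W=[w_{ij}]$, where $w_{ij}>0$ exactly when $j=i$ or agent $i$ can see the belief of agent $j$.

*Assumption (C):* The directed graph of $W$ is strongly connected.

Under (C), $W$ is irreducible and aperiodic. It therefore has a unique stationary distribution $z$, all entries of $z$ are positive, and $[W^k]_{ij}\to z_j$ geometrically fast [10, Theorem 4.9]. In particular,

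$$\kappa\triangleq\max_i\sum_{k\ge0}\sum_j\big|[W^k]_{ij}-z_j\big|<\infty. \tag{2}$$

We write

$$H=\sum_j z_jH_j,\qquad J=\sum_j z_j\mathcal I_j,\qquad V=\sum_j z_j^2\mathcal I_j .$$

### C. Belief Dynamics and Estimates

For a fixed $\lambda>0$, the log-beliefs evolve according to

$$\nu_{i,t+1}(\theta)=\lambda\psi^i_\theta(s^i_{t+1})+\sum_j w_{ij}\nu_{j,t}(\theta)+c_{i,t},$$

where $c_{i,t}$ is free of $\theta$. Iterating gives, up to an additive constant,

$$\nu_{i,t}(\theta)=\lambda t\,\Phi_{i,t}(\theta)+\sum_j[W^t]_{ij}\nu_{j,0}(\theta), \tag{3}$$

with the concave function

$$\Phi_{i,t}(\theta)=\frac1t\sum_{\tau=1}^t\sum_j[W^{t-\tau}]_{ij}\,\psi^j_\theta(s^j_\tau).$$

An *estimate* $\hat\theta_{i,t}$ is any random vector that maximizes $\nu_{i,t}$ over $\Theta$ with probability tending to one.

The proofs in [1] analyze the maximizer of $\Phi_{i,t}$, which is the case of constant $\nu_{j,0}$. Nonconstant priors need some restriction, since a prior that vanishes near $\theta^*$ rules out consistency. We allow the following class.[^2]

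*Assumption (P):* Each $\nu_{j,0}:\Theta\to[-\infty,\infty)$ is finite and continuous at $\theta^*$, and $\nu_{j,0}(\theta)\le C(1+|\theta|)$ on $\Theta$ for some constant $C$.

This covers flat priors and all bounded densities that are positive and continuous at $\theta^*$. The priors need not be log-concave or differentiable.

## III. Consistency

Two lemmas, proved in the Appendix, serve both this section and the next. The first concerns the observation models.

*Lemma 1:* For every $j$, $\mathbb Eg^j_1=0$ and $\mathcal I_j\preceq H_j$; in particular, $\mathcal I_j$ is finite. Under (GI), $\sum_j\mathcal I_j$ is positive definite.

Under (C) and (GI), it follows that $H$, $J$, and $V$ are positive definite. The second lemma contains everything we need about the network. Put

$$\rho_t=t^{-1/4},\qquad S_t=\frac1{\sqrt t}\sum_{\tau=1}^t\sum_j z_jg^j_\tau .$$

*Lemma 2:* Under (C), for every agent $i$,

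$$\sqrt t\,\nabla\Phi_{i,t}(\theta^*)=S_t+o_p(1),\qquad S_t\xrightarrow{d}\mathcal N(0,V),$$

and

$$\eta_t\triangleq\sup_{|\theta-\theta^*|\le\rho_t}\big\|\nabla^2\Phi_{i,t}(\theta)+H\big\|\xrightarrow{p}0 .$$

Here $\|\cdot\|$ is the operator norm, and $t$ is large enough that the ball lies in $\Theta\cap\mathcal B$.

*Theorem 1:* Under (C), (GI), and (P), $\hat\theta_{i,t}\xrightarrow{p}\theta^*$ for every $i$.

*Proof:* All assumptions are preserved by the substitution $\theta\mapsto H^{1/2}(\theta-\theta^*)$, so we may take $\theta^*=0$ and $H=\mathrm{Id}$. Fix $i$ and set

$$F_t(\theta)=\Phi_{i,t}(\theta)-\Phi_{i,t}(0),\qquad b_t=\nabla F_t(0),$$

$$\pi_t(\theta)=\frac1\lambda\sum_j[W^t]_{ij}\big(\nu_{j,0}(\theta)-\nu_{j,0}(0)\big).$$

By (3), maximizing $\nu_{i,t}$ means maximizing $F_t+\pi_t/t$, a function that vanishes at $0$. By (P), $\pi_t(\theta)\le K(1+|\theta|)$ for a constant $K>0$ independent of $t$. For $|\theta|\le\rho_t$, Taylor's formula gives

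$$F_t(\theta)=b_t'\theta-\tfrac12|\theta|^2+e_t(\theta),\qquad |e_t(\theta)|\le\tfrac12\eta_t|\theta|^2. \tag{4}$$

By Lemma 2, $b_t=O_p(t^{-1/2})$ and $\eta_t=o_p(1)$. Hence the event

$$E_t=\{\eta_t\le1/4,\ |b_t|\le\rho_t/8\}$$

has probability tending to one. On $E_t$, (4) gives $F_t\le-\rho_t^2/4$ on the sphere $|\theta|=\rho_t$. Since $F_t$ is concave and $F_t(0)=0$, every $\theta\in\Theta$ with $|\theta|\ge\rho_t$ satisfies

$$F_t(\theta)\le\frac{|\theta|}{\rho_t}F_t\Big(\frac{\rho_t\theta}{|\theta|}\Big)\le-\frac{\rho_t|\theta|}4 .$$

For such $\theta$ we also have $\pi_t(\theta)\le2K|\theta|/\rho_t$. Therefore

$$F_t(\theta)+\frac{\pi_t(\theta)}t\le\rho_t|\theta|\Big(\frac{2K}{\sqrt t}-\frac14\Big),$$

which is negative once $\sqrt t>8K$. For these $t$, on $E_t$, every maximizer lies in the ball $|\theta|\le\rho_t$. ∎

The proof also addresses existence. If the priors are upper semicontinuous, the objective attains a maximum on the closed ball. On $E_t$, for large $t$, this maximum is global. A mode thus exists with probability tending to one, even when $\Theta$ is open or unbounded.

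## IV. Asymptotic Normality

Normality requires only one more use of the expansion (4).

*Theorem 2:* Under (C), (GI), and (P), for every $i$,

$$\sqrt t(\hat\theta_{i,t}-\theta^*)=H^{-1}S_t+o_p(1)\xrightarrow{d}\mathcal N(0,H^{-1}VH^{-1}). \tag{5}$$

If the information matrix equality holds, the limiting covariance is

$$\mathrm{Avar}\triangleq J^{-1}VJ^{-1}=\Big[\sum_jz_j\mathcal I_j\Big]^{-1}\Big[\sum_jz_j^2\mathcal I_j\Big]\Big[\sum_jz_j\mathcal I_j\Big]^{-1}. \tag{6}$$

*Proof:* Keep the coordinates and notation of the previous proof, and write $\hat\theta=\hat\theta_{i,t}$. By continuity of the priors at $0$,

$$\delta_t\triangleq\sup_{|\theta|\le\rho_t}|\pi_t(\theta)|\to0.$$

With probability tending to one, $E_t$ occurs, $\hat\theta$ is a maximizer, and both $\hat\theta$ and $b_t$ lie in the ball. The objective at $\hat\theta$ is then at least its value at $b_t$. Since $b_t'\theta-\frac12|\theta|^2=\frac12|b_t|^2-\frac12|\theta-b_t|^2$, (4) turns this comparison into

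$$|\hat\theta-b_t|^2\le\eta_t\big(|\hat\theta|^2+|b_t|^2\big)+4\delta_t/t .$$

Using $|\hat\theta|^2\le2|\hat\theta-b_t|^2+2|b_t|^2$ and $\eta_t\le1/4$, we obtain

$$t|\hat\theta-b_t|^2\le6\eta_t\,t|b_t|^2+8\delta_t\xrightarrow{p}0 .$$

Lemma 2 now gives $\sqrt t\,\hat\theta=S_t+o_p(1)$, which is (5) in the original coordinates. Under the information matrix equality, $H=J$, and (6) follows. ∎

Formula (6) is the one stated in [1, Theorem 2]. Since $S_t$ does not depend on $i$, (5) shows in addition that any two agents' estimates differ by $o_p(t^{-1/2})$.

The equality is also necessary for (6). Suppose that $H^{-1}VH^{-1}=J^{-1}VJ^{-1}$. Then $\det H=\det J$, and since $H\succeq J\succ0$, this forces $H=J$. The positive semidefinite matrices $z_j(H_j-\mathcal I_j)$ then sum to zero, so each of them vanishes. The example in the Appendix satisfies (A1)–(A5), (GI), and (C), yet has $H_j\ne\mathcal I_j$. Thus the equality must be counted among the hypotheses of [1, Theorem 2], while (5) holds without it.

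## V. Estimator Efficiency and Network Topology

The scores of different agents are independent and centered. An observer of all signals therefore has Fisher information $\mathcal I_c=\sum_j\mathcal I_j$. The next result compares $\mathcal I_c^{-1}$ with the matrix (6), which is the agents' limiting covariance under the information matrix equality.

*Theorem 3:* Under (C) and (GI), $\mathrm{Avar}\succeq\mathcal I_c^{-1}$. Equality holds if and only if some matrix $M$ satisfies $M\mathcal I_j=z_j\mathcal I_j$ for every $j$. In particular, it holds when $W$ is doubly stochastic.

The inequality and the last assertion form Theorem 3 of [1], where a characterization of equality is left open. The proof is the usual Gauss–Markov calculation. Related criteria are known for composite likelihoods [11] and for collaborative estimation of a mean [12].

*Proof of Theorem 3:* Let $A_j=z_jJ^{-1}-\mathcal I_c^{-1}$. Expanding the products gives

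$$\sum_jA_j\mathcal I_jA_j'=J^{-1}VJ^{-1}-2\mathcal I_c^{-1}+\mathcal I_c^{-1}=\mathrm{Avar}-\mathcal I_c^{-1}.$$

Each summand is positive semidefinite, which proves the inequality. The sum vanishes exactly when $A_j\mathcal I_j=0$ for all $j$, that is, when $M=J\mathcal I_c^{-1}$ has the stated property. Conversely, any $M$ with that property equals $J\mathcal I_c^{-1}$, as one sees by summing over $j$. If $W$ is doubly stochastic, then $z_j=1/n$, and $M=\mathrm{Id}/n$ works. ∎

Two extreme cases illustrate the criterion. If every $\mathcal I_j$ is nonsingular, equality forces $z$ to be uniform, so $W$ must be doubly stochastic. If the $\mathcal I_j$ are supported on disjoint blocks of coordinates, a diagonal $M$ exists for every $z$, and equality holds on every strongly connected network.

## VI. Conclusions

For smooth concave log-likelihoods, the limit theory of [1] reduces to a summable bound on the network weights, the i.i.d. limit theorems, and two comparisons within one quadratic expansion. Under strong connectivity, global identifiability, and our conditions on the Hessians and priors, the estimates of an interior parameter are consistent and asymptotically normal. Their covariance takes the form given in [1] precisely when the information matrix equality holds.

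## Appendix: Omitted Proofs

*Proof of Lemma 1:* Fix $j$ and $v\in\mathbb R^d$, and write $g=g^j_1$. For small $\epsilon\neq0$ of either sign, define $D_\epsilon$ and $R_\epsilon$ by

$$D_\epsilon=\psi^j_{\theta^*+\epsilon v}(s^j_1)-\psi^j_{\theta^*}(s^j_1)=\epsilon v'g-R_\epsilon .$$

Concavity gives $R_\epsilon\ge0$. Taylor's formula, (A5), and dominated convergence give $\mathbb ER_\epsilon/\epsilon^2\to\frac12v'H_jv$. By (1), $\mathbb Ee^{D_\epsilon}=1$.

We have $\epsilon v'g\le e^{D_\epsilon}-1+R_\epsilon$ for both signs of $\epsilon$. Hence $v'g$ is integrable and $\epsilon\,\mathbb E[v'g]\le\mathbb ER_\epsilon=O(\epsilon^2)$, which forces $\mathbb E[v'g]=0$. Consequently,

$$\mathbb ER_\epsilon=\mathbb E\big[e^{D_\epsilon}-1-D_\epsilon\big].$$

The integrand on the right is nonnegative, and after division by $\epsilon^2$ it tends to $\frac12(v'g)^2$. Fatou's lemma yields $v'\mathcal I_jv\le v'H_jv$.

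Finally, suppose that $v'\mathcal I_jv=0$. Then $D_\epsilon=-R_\epsilon\le0$ almost surely, and $\mathbb Ee^{D_\epsilon}=1$ forces $D_\epsilon=0$ almost surely. Thus $\theta^*+\epsilon v\in\bar\Theta_j$. If this happens for every $j$, then (GI) gives $v=0$. ∎

*Proof of Lemma 2:* Let $X^j_\tau=x_j(s^j_\tau)$ be integrable vectors or matrices. By (2),

$$\mathbb E\Big\|\sum_{\tau=1}^t\sum_j\big([W^{t-\tau}]_{ij}-z_j\big)X^j_\tau\Big\|\le\kappa\max_j\mathbb E\|X^j_1\|. \tag{7}$$

Taking $X^j_\tau=g^j_\tau$ and dividing by $\sqrt t$ gives $\sqrt t\,\nabla\Phi_{i,t}(\theta^*)=S_t+o_p(1)$. By Lemma 1 and independence, the vectors $\sum_jz_jg^j_\tau$ are i.i.d. with mean zero and covariance $V$. The central limit theorem gives $S_t\xrightarrow{d}\mathcal N(0,V)$.

Taking $X^j_\tau=\nabla^2\psi^j_{\theta^*}(s^j_\tau)$ in (7), dividing by $t$, and applying the law of large numbers gives $\nabla^2\Phi_{i,t}(\theta^*)\xrightarrow{p}-H$. Since the weights lie in $[0,1]$,

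$$\mathbb E\sup\big\|\nabla^2\Phi_{i,t}(\theta)-\nabla^2\Phi_{i,t}(\theta^*)\big\|\le\sum_j\mathbb E\sup\big\|\nabla^2\psi^j_\theta(s^j_1)-\nabla^2\psi^j_{\theta^*}(s^j_1)\big\|,$$

where the suprema are over $|\theta-\theta^*|\le\rho_t$. The right side tends to zero by (A1), (A5), and dominated convergence. Hence $\eta_t\xrightarrow{p}0$. ∎

*Example (failure of the information matrix equality):* None of the proofs above depends on this example. Take one agent, a scalar parameter, and $\theta^*=0$. Let $\varphi_k$ be the $\mathcal N(0,e^{-k})$ density. For signals $(k,u)$ with $k>0$ and $u\neq0$, put

$$\ell(k,u|\theta)=\tfrac12\,k\,u^6e^{-k\theta^2}\varphi_k(u-\theta).$$

Integrating in $u$ and then in $k$ shows that these signals have total mass

$$m(\theta)=\frac12\Big[\theta^2+\frac{15\theta^4}{(1+\theta^2)^2}+\frac{45\theta^2}{(2+\theta^2)^2}+\frac{15}{(3+\theta^2)^2}\Big].$$

Here $m(0)=5/6$, $m'(0)=0$, and $m''(0)=1+\frac{45}4-\frac{10}9>0$. So $1-m$ is positive and log-concave on a small interval $\Theta$ around $0$. Complete the model by setting $\ell(\cdot|\theta)=1-m(\theta)$ on the unit square $(-1,0)^2$.

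For $k>0$, the second derivative of $\log\ell$ in $\theta$ is $-(2k+e^k)$, so (A1)–(A3) hold. Under $\theta^*$, on $\{k>0\}$, the pair $(k,y)$ with $y=e^{k/2}u$ has density $\frac12ke^{-3k}y^6\varphi_0(y)$. On this set,

$$|\log\ell|\le C\big(|\log k|+\big|\log|y|\big|+y^2+e^k\big)\qquad\text{for }\theta\in\Theta .$$

Conditions (A4) and (A5) follow. Assumption (GI) holds because, for $\theta\ne0$ and each $k>0$, the likelihood ratio is strictly monotone in $u$.

The score is $e^{k/2}y$ for $k>0$ and zero on the square. The sixth and eighth standard normal moments are $15$ and $105$, so

$$\mathcal I_1=\frac{105}2\int_0^\infty ke^{-2k}\,dk=\frac{105}8,$$

$$H_1=\frac{15}2\int_0^\infty ke^{-3k}(2k+e^k)\,dk+m''(0)=\frac{113}8 .$$

By (5), with a flat prior the limiting variance is $\mathcal I_1/H_1^2$, whereas (6) would give $1/\mathcal I_1$. For an example in which no agent can identify the parameter alone, take two connected agents and let agent $j$ observe this model with parameter $\theta_j$, where $\theta=(\theta_1,\theta_2)$. ∎

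[^1]: Interiority is a hypothesis of Theorem 1 in [1], on which the proof of Theorem 2 there relies. Normality can fail at a boundary point, as it does for a Gaussian mean restricted to $[0,\infty)$.

[^2]: In sums such as (3), terms with zero weight are omitted.
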